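# Paying for the output, not the tests: constant-depth composition for differentially private causal graph discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal graph discovery runs many independence tests but publishes one graph. Existing private versions of the PC algorithm also pay for their intermediate decisions. On a sparse graph with $d$ variables, the noise of Priv-PC therefore grows linearly in $d$.

We prove a composition theorem that charges for the output instead. Suppose an algorithm combines independent $\epsilon_0$-differentially private mechanisms, has at most $2^B$ outputs, and each output can be recognized by a circuit of depth $h\ge2$ and size $S$. With $L=\log(2/\delta)$, it is $(\epsilon,\delta)$-differentially private for
$$\epsilon=\epsilon_0\cdot O(\log S)^{h-1}\sqrt{(B+L)L},$$
whenever this is at most 1. We prove the same bound for constant-depth circuits with $B$ output bits. For these it is optimal up to a constant factor when $\epsilon$ and $\delta$ are small and $B+L\le\sqrt S$.

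We apply the theorem to the order-independent PC algorithm with tests of bounded order and a cap of $s$ edges. Independent Laplace noise of scale $\tilde O(\sqrt s/\epsilon)$ times the sensitivity makes it private, with no distributional assumption and no loss of pruning. For $s\le d/2$ and small $\delta$, the $\sqrt s$ dependence is optimal. For general scores, any algorithm that also protects the intermediate graphs needs error linear in $d$.

## 1 Introduction

The PC algorithm [1] learns a causal graph by elimination. It begins with all pairs of variables joined, and deletes an edge once some set of neighboring variables makes its endpoints independent. Each deletion prunes later tests, which is why the algorithm is fast. The same adaptivity is an obstacle to privacy: one record can flip many borderline tests, and each flip changes which tests come next.

**State-of-the-art.** Adding noise to every test was dismissed as too costly in [2, 3]. EM-PC [2] selects deletions with the exponential mechanism, at a large cost in time. Priv-PC, due to Wang, Pang and Song [3], restores pruning through the sparse vector technique and pays at least once per deleted edge. CURATE [4] allocates its budget adaptively across the tests. Target charging [5], a general technique, can restrict payment to tests whose outcome is uncertain.

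All these analyses protect the intermediate graphs. Yet a sparse output on $d$ variables requires $\Theta(d^2)$ deletions, and $\Theta(d^2)$ tests may be uncertain. For scores of sensitivity $\Delta$, composition then calls for noise of order $d\Delta/\epsilon$. We show that, for general scores, this error is unavoidable as long as the intermediate graphs are protected (Theorem 4(b)).

**Proposed solution.** We keep the test results hidden and prove that the algorithm's own logic amplifies their privacy.

- *A composition theorem (Theorem 1).* Suppose an algorithm has $K$ possible outputs, each recognizable by a circuit of depth $h\ge2$ and size $S$. Then all its independent $\epsilon_0$-private tests together cost no more than about $\log(K/\delta)$ tests of parameter $\epsilon_0\cdot O(\log S)^{h-1}$, provided this parameter is at most 1. The number of tests enters only through $\log S$.
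- *The exact rate (Theorem 2).* For constant-depth circuits with $B$ output bits, we determine the worst-case privacy loss up to a constant factor. This holds when the loss and $\delta$ are small and $B+\log(2/\delta)\le\sqrt S$.
- *Causal discovery (Theorem 3).* Noisy-PC is the order-independent PC algorithm [6] with Laplace noise on each test. It aborts if more than $s$ edges survive level $r$. For constant $r$ and tests of at most polylogarithmic order, noise $\tilde O(\sqrt s\,\Delta/\epsilon)$ suffices.
- *Optimality (Theorem 4(a)).* For $s\le d/2$ and $\delta\le\epsilon^2/s$, no private algorithm that reproduces PC can improve the factor $\sqrt s/\epsilon$, even for a Kendall score on binary data.

Thus the dependence on $d$ falls from $d$ to $\tilde O(\sqrt d)$ for graphs with $O(d)$ edges, and to polylogarithmic for graphs with $O(1)$ edges. These results are asymptotic, and we report no experiments.

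The proof starts from the fact that a very private test behaves, most of the time, like a coin that ignores the data. These coins act on the algorithm as a random restriction. The switching lemma shows that, afterwards, each output is certified by a few of the remaining tests. The certificates are disjoint, and we show that disjoint certificates obey the same composition law as a sequence of queries.

**Independence tests in Noisy-PC.** The analysis uses only that each test is private. Any score of bounded sensitivity can be used directly. The $\chi^2$-test, the G-test and tests for numerical data can be used through subsample-and-aggregate (Section 3.3).

## 2 Preliminaries

We write $\log$ for the binary logarithm and set $L=\log(2/\delta)$ throughout. The notation $\tilde O$ hides factors polylogarithmic in $d$, $1/\delta$ and the inverse failure probability.

### 2.1 Differential Privacy

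Two datasets are neighbors if one is obtained from the other by replacing a record. A mechanism $M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[M(\mathcal D)\in A]\le e^\epsilon\,\mathbb P[M(\mathcal D')\in A]+\delta$$
for all neighbors $\mathcal D,\mathcal D'$ and all events $A$. It is $\epsilon$-DP if $\delta=0$. Adding $\mathrm{Lap}(\Delta/\epsilon_0)$ noise to a score of sensitivity $\Delta$ is $\epsilon_0$-DP [7].

### 2.2 Causal Graph Discovery

There are $d\ge3$ variables. For each pair $ij$ and each set $Z$ of at most $k$ other variables, we have a score $\mathrm{dep}(ij|Z)$ of sensitivity $\Delta$. The *order* of this test is $|Z|$. The answer $x(ij|Z)=1$ means "independent". The non-private algorithm gives this answer when the score is at most a threshold $T$.

**Definition 1 (Valid run).** A run is *$\alpha$-valid* if it answers 1 whenever $\mathrm{dep}<T-\alpha$ and answers 0 whenever $\mathrm{dep}>T+\alpha$.

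This measures fidelity to PC on an arbitrary dataset. If the non-private run meets no score within $\alpha$ of $T$, it is the only $\alpha$-valid run.

### 2.3 Circuits and Random Restrictions

Circuits have AND and OR gates of unbounded fan-in, and negations are free. Size counts gates and inputs. We write $\mathrm{dt}(F)$ for the least depth of a decision tree computing $F$.

A restriction $\rho\sim\mathcal R_p$ independently leaves each variable free with probability $p$, and otherwise fixes it to a uniform value. A Boolean function $F$ is *$\lambda$-critical*, where $\lambda\ge1$, if
$$\mathbb P_{\rho\sim\mathcal R_p}[\mathrm{dt}(F|_\rho)\ge t]\le(p\lambda)^t\qquad\text{for all }p\text{ and all integers }t\ge1.$$

**Fact 1.** (a) A CNF or DNF of width $w$ is $5w$-critical [8]. (b) A circuit of depth $h\ge2$ and size $S\ge2$ is $(C_0\log S)^{h-1}$-critical, for a universal constant $C_0$ [9]. Part (b) also follows from [10, Theorem 1.1] by unfolding the circuit into a formula.

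**Fact 2 (Multi-switching lemma [11]).** Consider at most $S$ CNFs or DNFs of width $w$, and let $\rho\sim\mathcal R_p$. Except with probability $S(24pw)^t$, there is a decision tree of depth at most $t$ at each of whose leaves all the restricted formulas have $\mathrm{dt}\le\lceil\log 2S\rceil$.

## 3 Differentially Private Causal Graph Discovery

We first prove the composition theorem, then apply it to PC, and finally discuss the choice of test.

### 3.1 Composition with Hidden Tests

Let $M_1,\dots,M_N$ be $\epsilon_0$-DP mechanisms with independent coins and arbitrary ranges $\mathcal Y_i$. All of them see the whole dataset. We publish only
$$M_f(\mathcal D)=f(M_1(\mathcal D),\dots,M_N(\mathcal D)).$$
An adaptive algorithm has this form if we list every test it might run. It still evaluates only those it needs.

A *binarization* $y$ is a choice of two points $y_i^+,y_i^-\in\mathcal Y_i$ for each $i$. It defines a function $f_y(z)=f(y_1^{z_1},\dots,y_N^{z_N})$ on $\{\pm1\}^N$.

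**Definition 2 (Checkable map).** The map $f$ is *$\lambda$-checkable* if the indicator of $\{f_y=o\}$ is $\lambda$-critical for every binarization $y$ and every output $o$.

Binarization turns a predicate of one answer into a literal or a constant. It turns a predicate of $w$ answers into a CNF of width $w$. Fact 1 therefore gives two sufficient conditions.

- If each event $\{f=o\}$ is decided by a circuit of depth $h\ge2$ and size $S$ whose inputs are predicates of single answers, we may take $\lambda=(C_0\log S)^{h-1}$.
- If each event $\{f=o\}$ is a conjunction of any number of predicates of at most $w$ answers each, we may take $\lambda=5w$.

The circuit may depend on $o$, and $f$ itself need not have a shallow circuit. For example, a matching is the output of the greedy algorithm on noisy edge weights exactly when every other edge is beaten by one of the at most two matching edges it meets. Greedy matching is therefore 15-checkable.

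**Theorem 1.** *Let $f$ be $\lambda$-checkable with at most $K$ values, and suppose $\lambda\epsilon_0\le1/2$. For $\delta\in(0,1)$, put $t=\lceil\log(2K/\delta)\rceil$. Then $M_f$ is $(\epsilon,\delta)$-DP with*
$$\epsilon=5\lambda\epsilon_0\sqrt{t\ln(2/\delta)}+5t\lambda^2\epsilon_0^2 .$$

We need two lemmas. A *width-$t$ partition* of a Boolean cube is a partition into subcubes, each fixing at most $t$ coordinates. Such a partition need not come from a decision tree of depth $t$. Nevertheless, it reveals no more about a common bias than $t$ coordinates do.

**Lemma 1.** *Fix a width-$t$ partition. Let the coordinates of $z$ be independent, each equal to $+1$ with probability $q$. The cell containing $z$ can be sampled from one draw of $\mathrm{Bin}(t,q)$ by a rule that does not depend on $q$.*

*Proof.* Append $t$ dummy coordinates with the same law, and split the cells until each fixes exactly $t$ coordinates. The old cell is a function of the new one.

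Let $n_a$ be the number of new cells that fix exactly $a$ coordinates to $+1$. Each such cell has probability $q^a(1-q)^{t-a}$, so
$$\sum_a n_aq^a(1-q)^{t-a}=1\qquad\text{for all }q\in(0,1).$$
Substituting $v=q/(1-q)$ gives $\sum_an_av^a=(1+v)^t$. Hence $n_a=\binom ta$. We can therefore draw $a\sim\mathrm{Bin}(t,q)$ and choose uniformly among these $n_a$ cells. ∎

**Lemma 2.** *Let $\epsilon_0\le p\le1$. Suppose that for every binarization $y$, with probability at least $1-\delta/2$ over $\rho\sim\mathcal R_p$, the function $f_y|_\rho$ is constant on the cells of some width-$t$ partition. Then $M_f$ is $(\epsilon,\delta)$-DP with*
$$\epsilon=\eta\sqrt{2t\ln(2/\delta)}+t\eta^2/2,\qquad \eta=\frac{3\epsilon_0}{2p}.$$

*Proof.* Fix neighbors $\mathcal D,\mathcal D'$, and let $P_i,P_i'$ be the corresponding laws of $M_i$. Put $\gamma=\tanh(\epsilon_0/2)$. Privacy gives $|P_i-P_i'|\le\gamma(P_i+P_i')$, so
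$$Q_i^\pm=\frac{P_i+P_i'}2\pm\frac{P_i-P_i'}{2\gamma}$$
are probability measures. Draw all $y_i^\pm\sim Q_i^\pm$ independently. If $z$ has independent signs of mean $\gamma$, then $f_y(z)$ has the law of $M_f(\mathcal D)$. If the mean is $-\gamma$, it has the law of $M_f(\mathcal D')$.

Put $\theta=\gamma/p\le\epsilon_0/(2p)\le1/2$. Generate $z$ by drawing $\rho\sim\mathcal R_p$ and filling the free coordinates with independent signs. These signs have mean $\theta$ for $\mathcal D$ and $-\theta$ for $\mathcal D'$. The pair $(y,\rho)$ has the same law in both cases.

Condition on a pair $(y,\rho)$ for which the partition exists. By Lemma 1, the output is a fixed randomized function of $t$ independent signs of mean $\theta$ or $-\theta$. Their log-likelihood ratio is a sum of $t$ independent terms $\pm\eta'$, where
$$\eta'=\ln\frac{1+\theta}{1-\theta}\le3\theta\le\eta.$$
Each term has mean $\eta'\tanh(\eta'/2)\le\eta^2/2$. By Hoeffding's inequality, the sum exceeds $\epsilon$ with probability at most $\delta/2$. The conditional laws thus satisfy the $(\epsilon,\delta/2)$ privacy inequality. Averaging over $(y,\rho)$ adds at most $\delta/2$ for the pairs with no partition. ∎

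*Proof of Theorem 1.* Fix $y$ and take $p=1/(2\lambda)$. Except with probability $K2^{-t}\le\delta/2$, the indicator of every event $\{f_y|_\rho=o\}$ has a decision tree of depth at most $t$. The accepting leaves of the tree for $o$ partition that event. Taken over all $o$, they form a width-$t$ partition on whose cells $f_y|_\rho$ is constant. Apply Lemma 2 with $\eta=3\lambda\epsilon_0$. ∎

**The exact rate.** Suppose a depth-$h$ circuit *computes* $B$ output bits. Checking an output takes one more layer, so Theorem 1 loses a factor of $\log S$. The next theorem removes this factor and gives a matching lower bound. Its proof is in Appendix A.

**Theorem 2.** *For each $h\ge2$ there are $c,C,S_0>0$ with the following property. Let $S\ge S_0$, $0<\delta\le1/S$ and $B\ge1$, and suppose*
$$\Phi:=\epsilon_0(\log S)^{h-1}\sqrt{(B+L)L}\le c.$$

*(a) If $f$ is a circuit of depth $h$ and size $S$ with $B$ output bits, whose inputs are predicates of single answers, then $M_f$ is $(C\Phi,\delta)$-DP.*

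*(b) If also $B+L\le\sqrt S$ and $\delta\le\epsilon_0^2$, then for some such circuit and some binary $\epsilon_0$-DP mechanisms, $M_f$ is not $(c\Phi,\delta)$-DP.*

### 3.2 Noisy-PC Algorithm

We use the order-independent version of PC [6], which freezes neighborhoods within each level. A *candidate* for the pair $ij$ is a pair $(a,Z)$ with $a\in\{i,j\}$ and $i,j\notin Z$. Candidates are sorted by $|Z|$, with ties broken in a fixed way.

> **Algorithm 1: Noisy-PC.** Parameters: levels $0\le r\le k$, edge cap $s\ge1$, and $\epsilon_0$.
>
> The answer $x(ij|Z)=\mathbf 1[\mathrm{dep}(ij|Z)+\mathrm{Lap}(\Delta/\epsilon_0)\le T]$ is drawn when first needed and then reused.
>
> 1. Let $G_0$ be the complete graph.
> 2. For $\ell=0,\dots,k$:
>    - Set $G_{\ell+1}=G_\ell$.
>    - For each edge $ij$ of $G_\ell$, scan the candidates $(a,Z)$ with $|Z|=\ell$ and $Z\subseteq \mathrm{Adj}(G_\ell,a)$. At the first one with $x(ij|Z)=1$, delete $ij$ from $G_{\ell+1}$, set $\mathrm{Sep}(ij)=Z$, and end the scan.
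>    - If $\ell=r$ and $G_{r+1}$ has more than $s$ edges, return $\bot$.
> 3. For each path $i-u-j$ in $G_{k+1}$ with $i,j$ non-adjacent and $u\notin\mathrm{Sep}(ij)$, put arrowheads at $u$ on both edges.
> 4. Return $G_{k+1}$ with its arrowheads.

The remaining orientation rules of PC are post-processing. The intermediate graphs and separating sets are not published.

**Theorem 3.** *Let $\epsilon,\delta,\beta\in(0,1)$ and $\Lambda=(k+2)\log d$. For a universal constant $C$, set*
$$\epsilon_0=\frac{\epsilon}{(C\Lambda)^{r+2}\sqrt{(s\Lambda+L)L}} .$$
*Then Algorithm 1 is $(\epsilon,\delta)$-DP. On every dataset, with probability at least $1-\beta$, its execution is an $\alpha$-valid run for*
$$\alpha=\frac{\Delta}{\epsilon_0}\bigl(\Lambda+\ln(1/\beta)\bigr).$$
*On this event it returns $\bot$ only if that valid run has more than $s$ edges after level $r$. For $r=O(1)$ and $k\le\mathrm{polylog}\,d$, we have $\alpha=\tilde O(\sqrt s\,\Delta/\epsilon)$.*

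The proof, in Appendix B, shows that each of the first $r$ levels adds only one layer to the checking circuit. The algorithm performs the tests of a single run of PC and no others.

For the choice of parameters, recall that PC with exact answers on a faithful DAG of in-degree at most $r$ has found the skeleton after level $r$ [1]. That skeleton has at most $rd$ edges, whatever the out-degrees.

### 3.3 Independence Tests in Noisy-PC

**A Kendall score.** Split the $n$ records into strata according to the value $z$ of the variables in $Z$. Let stratum $z$ have $n_z\ge1$ records, $C_z$ concordant pairs and $D_z$ discordant pairs, with tied pairs counted as neither. Define
$$\kappa(ij|Z)=\frac4n\sum_z\frac{|C_z-D_z|}{n_z}.$$
Adding a record to a stratum changes $|C_z-D_z|\le\binom{n_z}2$ by at most $n_z$, so it changes that summand by at most $3/2$. Hence $\kappa$ has sensitivity at most $12/n$, however small the strata are. For $\pm1$-valued variables, $\kappa(ij|\emptyset)$ is the absolute empirical covariance.

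**Tests of unbounded sensitivity.** Following the subsample-and-aggregate approach [3, 7], split the data into $b$ blocks and run any test on each block. The fraction of blocks that reject independence is a score of sensitivity $1/b$. Take $T=1/2$. For $r=O(1)$ and polylogarithmic $k$, Theorem 3 gives $\alpha\le1/8$ with $b=\tilde O(\sqrt s/\epsilon)$ blocks.

## 4 Optimality

We evaluate Noisy-PC through three questions. Can another algorithm be more accurate? Must the intermediate graphs stay hidden? Does order-independence matter? The proofs are in Appendix C.

**Theorem 4.** *Let $0<\epsilon\le1$, and let $C$ be a sufficiently large universal constant.*

*(a) Use the score $\kappa$ with $T=1/2$. Let $s\le d/2$, $\alpha\le1/4$ and $\delta\le\epsilon^2/s$, and let $n\ge C\log d$ be a multiple of 4. Consider the datasets in $\{\pm1\}^{n\times d}$ on which every $\alpha$-valid run has at most $s$ edges after level 0. If an $(\epsilon,\delta)$-DP algorithm outputs the skeleton of an $\alpha$-valid run with probability at least $3/4$ on each of them, then*
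$$\alpha n+2\ge\frac{\sqrt s}{19\epsilon}.$$

*(b) Let $k\ge1$ and $\delta\le\epsilon^2/d^2$. For all $\alpha,\Delta>0$, there are a dataset size and scores of sensitivity $\Delta$ with two properties. Every $\alpha$-valid run has no edges after level 1. If an $(\epsilon,\delta)$-DP algorithm outputs the graph $G_1$ of an $\alpha$-valid run with probability at least $3/4$ on every dataset, then*
$$\frac{2\alpha}\Delta+1\ge\frac1{19\epsilon}\sqrt{\binom{d-1}2}.$$

*(c) Consider the order-dependent PC algorithm, which updates neighborhoods after each deletion, with independent $\mathrm{Lap}(\Delta/\epsilon_0)$ noise. Let $d$ be large and $\epsilon_0\ge C/\sqrt d$. For some edge order and some scores of sensitivity $\Delta$, the graph after level 2 has at most three edges with probability at least $0.99$, yet publishing it is not $(1,0.1)$-DP.*

Part (a) matches Theorem 3 up to polylogarithmic factors, for bounded order and $\sqrt s/\epsilon$ above a constant. On the instances of part (b), Theorem 3 applies with $k=r=s=1$. There, hiding the intermediate graphs reduces the error from linear to polylogarithmic in $d$. Part (c) shows that Theorem 3 fails for the order-dependent algorithm.

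## 5 Related Work

**Private causal discovery.** The closest algorithms are [2, 3, 4]. Two other approaches apply under different conditions. If all relevant scores are far from the threshold, stability-based release [12] is cheaper than our method. It can fail because of one borderline test, however, and uniform margins are a restrictive assumption [13]. Alternatively, one can minimize each pair's score over *all* conditioning sets and apply the sparse vector technique to the surviving edges. This also has error $\tilde O(\sqrt s\,\Delta/\epsilon)$. It does not follow PC, and it needs $\binom{d-2}{k}$ or more tests per surviving edge.

**Composition.** The reduction of private mechanisms to biased coins is from [14]. Splitting off a data-independent component is the idea behind the privacy blanket [15] and target charging [5]. Noisy maximum and sparse vector [7], private selection [16], and the results of [5] avoid paying for every test under specific selection rules. Those analyses can be sharper than Theorem 1 where they apply. Amplification by iteration [17] exploits hidden state through contraction. We know of no earlier privacy bound for general constant-depth post-processing.

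**Circuit complexity.** Theorem 2 is related to the coin problem, in which a circuit with one output bit must detect a small bias. Cohen, Ganor and Raz [18] analyze that problem by viewing biased coins as a random restriction, and we borrow this step. Our lower bound adapts the amplifying formulas of O'Donnell and Wimmer [19] and Amano [20]. Constant-depth circuits with many outputs are also studied in work on compression [21].

Lemma 3 below is a form of the extended switching lemma of [22], proved by Razborov's encoding method. A first-moment relative of Lemma 1 appears in [23]. Lemma 4 is the standard fingerprinting argument [24, 25]. Our contribution is the composition theorem, with its square-root dependence on output length and its sharp dependence on $\delta$, and the analysis of PC.

## 6 Conclusion & Future Work

When the outputs of an algorithm can be checked in constant depth, its privacy cost is governed by the length of its output. For sparse graphs and bounded order, this makes the simplest private version of order-independent PC optimal up to polylogarithmic factors.

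These factors are large, and we do not claim an improvement on small benchmark networks. Theorem 2 shows that, for general circuits with independent tests, the power of the logarithm must grow with the depth. Whether correlated noise can avoid this, while still efficiently producing a valid run of PC, remains open.

## Potential Broader Impact

Lower noise may allow causal analysis of sensitive data with more variables. The guarantee covers the published graph only. Logs, separating sets and running time can reveal intermediate decisions and must be kept secret.

## Appendix A Proof of the Exact Rate

In this appendix, implicit constants depend only on $h$.

### A.1 Upper Bound

**Lemma 3.** *Let $F_1,\dots,F_B$ be CNFs or DNFs of width $w$, and let $p\le1/2$. Then*
$$\mathbb P_{\rho\sim\mathcal R_p}\bigl[\mathrm{dt}((F_1,\dots,F_B)|_\rho)\ge t\bigr]\le2^B(32pw)^t.$$

*Proof.* After negating some formulas, we may assume that all are DNFs. Evaluate them in turn, keeping all answers. For $F_j$, take the first term not yet falsified and query its unassigned variables. Repeat until that term is satisfied or no term remains.

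Suppose this tree has a path with at least $t$ queries, and cut the path after $t$ queries. Let $\tau_1,\dots,\tau_e$ be the terms in which queries occur. Let $V_a$ be the set queried in $\tau_a$, let $\pi_a$ be the answers, and let $\sigma_a$ be the assignment to $V_a$ that agrees with $\tau_a$.

Encode $\rho$ by $\rho'=\rho\sigma_1\cdots\sigma_e$ and an advice string. For each query, the advice records its position in the term, its answer, whether it is the last one in its set $V_a$, and the index of its formula. The indices are nondecreasing, so there are at most $(4w)^t2^{B+t}$ advice strings.

The encoding is injective. Given $\rho\pi_1\cdots\pi_{a-1}\sigma_a\cdots\sigma_e$, the term $\tau_a$ is the first unfalsified term of the indicated formula. Indeed, earlier terms are falsified by $\rho\pi_1\cdots\pi_{a-1}$, and every assigned variable of $\tau_a$ agrees with $\tau_a$. The advice then gives $V_a$ and $\pi_a$, and we proceed to $a+1$. Freeing all the sets $V_a$ recovers $\rho$.

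Finally, $\mathbb P[\rho]=(2p/(1-p))^t\,\mathbb P[\rho']\le(4p)^t\,\mathbb P[\rho']$. Summing over encodings proves the bound. ∎

*Proof of Theorem 2(a).* Fix a binarization. Put $w=\lceil\log2S\rceil$ and $u=\lceil\log(2hS/\delta)\rceil$. Since $\delta\le1/S$, we have $u=O(L)$. Apply $h$ independent restrictions with parameters
$$p_1=\frac1{48},\qquad p_j=\frac1{48w}\quad(1<j<h),\qquad p_h=\frac1{64w}.$$
Their composition has law $\mathcal R_p$ with $p=\Theta((\log S)^{1-h})$.

Let $t_0=0$ and $t_j=2t_{j-1}+u$. We claim that after $j<h$ restrictions, except with probability $j\delta/(2h)$, there is a tree of depth at most $t_j$ at each of whose leaves all gates of height at most $j$ have $\mathrm{dt}\le w$.

The claim is trivial for $j=0$. At a leaf of the tree for $j-1$, each gate of height $j$ is a CNF or DNF of width $w$, or of width 1 if $j=1$. Apply Fact 2 at this leaf with depth $t_{j-1}+u$. It fails with probability at most $S2^{-t_{j-1}-u}$. A union bound over at most $2^{t_{j-1}}$ leaves gives at most $\delta/(2h)$. Attaching the new trees to the leaves that survive the restriction proves the claim.

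At each leaf of the tree for $h-1$, all $B$ outputs are CNFs or DNFs of width $w$. Apply Lemma 3 there with the last restriction and depth $t_{h-1}+B+u$. The union bound again gives at most $\delta/(2h)$.

Thus, with probability at least $1-\delta/2$, the whole output has a decision tree of depth $t=B+(2^h-1)u=O(B+L)$. Its leaves form a width-$t$ partition. For small $c$ we have $\epsilon_0\le p$, and Lemma 2 gives $\epsilon=O(\Phi+\Phi^2)=O(\Phi)$. ∎

### A.2 Lower Bound

*Proof of Theorem 2(b).* We take $S_0$ large and $c$ small. In particular, $L$ is large and $\epsilon_0\le1$.

It suffices to find an event of probability $P\ge\sqrt\delta$ on one dataset and at least $e^\xi P$ on a neighbor, where $\xi=\Omega(\Phi)$. Indeed, $\Phi\ge\epsilon_0\log S$ then gives $\xi\ge2\epsilon_0\ge2\sqrt\delta$. So $(\epsilon,\delta)$-DP forces
$$e^\epsilon\ge e^\xi-\sqrt\delta\ge e^\xi-\xi/2\ge e^{\xi/2}.$$

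**The mechanisms.** Let $w=\lfloor S^{1/(3h)}\rfloor$, let $q\in(0,1)$ solve $q=(1-q)^w$, and put $m=\ln(1/q)$. For large $S$ we have $q\le1/10$. Since $m=-w\ln(1-q)$, we have $m/2\le wq\le m$, and hence $m=\Theta(\log S)$.

Each mechanism outputs 1 with probability $q$ or $qe^{\epsilon_0}$, according to a bit in the first record. This is $\epsilon_0$-DP because $q(1+e^{\epsilon_0})\le1$.

**Amplification.** The NOR of $w$ independent bits of mean $qe^u$ has mean $qe^{\phi(u)}$, where
$$\phi(u)=w\ln\frac{1-qe^u}{1-q},\qquad |\phi'(u)|=\frac{wqe^u}{1-qe^u}\in[m/6,\,6m]\quad\text{for }|u|\le1.$$
Consider a complete $w$-ary NOR tree of depth $h-1$ on fresh mechanisms. We have $\phi(0)=0$ and $(6m)^{h-1}\epsilon_0\le1$. By induction on the depth, the means of the tree on the two datasets are $q$ and $qe^u$ with
$$|u|=\Theta\bigl(\epsilon_0(\log S)^{h-1}\bigr).$$

For $x\ge1$, let $F_x$ be the NOR of $\lceil x/q\rceil$ independent trees. It has depth $h$ and size $O(xw^h)$. The same derivative calculation shows that its two means $a,a'$ satisfy
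$$e^{-3x}\le a\le e^{-x},\qquad|\ln(a'/a)|=\Theta(x|u|).$$

**The case $B\le L$.** Output $F_{L/10}$, repeated $B$ times. The log-ratio of its means has absolute value $\Theta(L|u|)=\Theta(\Phi)$. Both means are at least $e^{-0.3L-1}\ge\sqrt\delta$. So $\{F_{L/10}=1\}$ is the required event.

**The case $B>L$.** Output $B$ independent copies of $F_1$, and let $X$ count the ones. Name the datasets so that $a<a'$. Both means lie in $[e^{-4},1/2]$, and their log-odds differ by $\vartheta=\Theta(|u|)$.

The reverse Chernoff bound [26] states that
$$\mathbb P[\mathrm{Bin}(B,a)\ge(1+\zeta)aB]\ge e^{-9\zeta^2aB}\qquad\text{if }0<a,\zeta\le1/2\text{ and }\zeta^2aB\ge3.$$
Take $\zeta=\frac15\sqrt{L/B}$. Under mean $a$, the event $X\ge(1+\zeta)aB$ has probability at least $e^{-0.18L}\ge\sqrt\delta$. On this event the log-likelihood ratio is
$$\vartheta(X-aB)-B\,\mathrm{KL}(a\|a')\ge\frac{a\vartheta\sqrt{BL}}5-\frac{B\vartheta^2}8=\Omega(\Phi).$$
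The last step uses that $\vartheta\sqrt B=O(\Phi)$ is small.

In both cases the circuit has size $O((B+L)w^h)=O(S^{5/6})\le S$. ∎

## Appendix B Privacy and Utility of Noisy-PC

*Proof of Theorem 3.* There are at most $d^{k+2}=2^\Lambda$ possible tests. Imagine that all their noise is drawn in advance. Each noise variable exceeds $\alpha$ in absolute value with probability $\beta e^{-\Lambda}$. A union bound proves the utility claim.

For privacy, the answers $x(ij|Z)$ are independent $\epsilon_0$-DP mechanisms. We apply Theorem 1 to a map $g$ of these answers that determines the output.

- If the run aborts, $g$ lists the first $s+1$ edges of $G_{r+1}$ in lexicographic order.
- Otherwise, $g$ lists the edges of $G_{r+1}$. For each edge it records the candidate that later deletes it or, if the edge survives, its arrowheads.

An entry of either list has at most $\binom d2(2d^k+4)\le3d^{k+2}$ possibilities. So $g$ has $K\le(4d^{k+2})^{s+1}$ values, and $\log K=O(s\Lambda)$.

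**Circuits for the levels up to $r$.** Let $\Pi_m$ denote circuits of depth at most $m$ with an AND gate on top and negations only at the inputs. A conjunction of $\Pi_m$ circuits is in $\Pi_m$, by merging top gates. The negation of a $\Pi_m$ circuit is in $\Pi_{m+1}$. We keep the De Morgan dual of every gate, so each of these operations adds $O(1)$ gates.

Let $E^\ell_{ij}$ indicate that $ij\in G_\ell$. For a candidate $c=(a,Z)$ of order $\ell\le r$, define
$$H_{ij,c}=x(ij|Z)\wedge\bigwedge_{v\in Z}E^\ell_{av},\qquad R_{ij,c}=H_{ij,c}\wedge\bigwedge_{c'<c}\neg H_{ij,c'} .$$
The edge $ij$ is deleted by the first candidate for which $H_{ij,c}$ holds. Thus $R_{ij,c}$ indicates that $c$ deletes $ij$, and
$$E^{\ell+1}_{ij}=\bigwedge_{c\text{ of order at most }\ell}\neg H_{ij,c}.$$
At order 0, $H_{ij,c}$ is a literal. By induction, $H_{ij,c}\in\Pi_\ell$ at each order $\ell\ge1$, and $E^{\ell+1}_{ij},R_{ij,c}\in\Pi_{\ell+1}$ at each order $\ell\ge0$.

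**Checking a value of $g$.** An aborting value is checked by a conjunction of indicators $E^{r+1}_{ij}$ and their negations. Any other attained value is checked by the conjunction of three conditions.

1. *The graph $G_{r+1}$ is as listed.* This is again a conjunction of indicators $E^{r+1}_{ij}$ and their negations.
2. *The later deletions are as listed.* The listed graph and candidates determine every later graph, every test made after level $r$, and its answer. Conversely, given condition 1, those answers force the listed deletions. So this condition is a conjunction of literals.
3. *The arrowheads are as listed.* Conditions 1 and 2 fix the final skeleton. An edge $iu$ has an arrowhead at $u$ exactly when $u\notin\mathrm{Sep}(ij)$ for some $j\ne i$ adjacent to $u$ but not to $i$. If $ij$ was deleted after level $r$, then $\mathrm{Sep}(ij)$ is listed. Otherwise, $u\notin\mathrm{Sep}(ij)$ is the OR of $R_{ij,c}$ over the candidates of order at most $r$ whose set omits $u$. Each arrowhead indicator, and its negation, therefore has depth at most $r+2$.

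The whole check has depth at most $r+3$ and size $2^{O(\Lambda)}$. By Fact 1, $g$ is $\lambda$-checkable with $\lambda=(C'\Lambda)^{r+2}$ for a universal $C'$.

In Theorem 1 we have $t=O(s\Lambda+L)$. For $C$ large enough, $\lambda\epsilon_0\sqrt{tL}\le\epsilon/10$. The privacy parameter is then at most $\epsilon/2+\epsilon^2/20\le\epsilon$. ∎

## Appendix C Proof of the Lower Bounds

**Lemma 4.** *Let $0<\epsilon\le1$ and $\delta\le\epsilon^2/s$. Let $A:\{\pm1\}^{m\times s}\to\{\pm1\}^s$ be $(\epsilon,\delta)$-DP with respect to rows. Suppose that whenever column $j$ is constant, $A_j$ equals that constant with probability at least $2/3$. Then $m\ge\sqrt s/(19\epsilon)$.*

*Proof.* Draw $\mu_1,\dots,\mu_s$ independently with density $1/(\pi\sqrt{1-\mu^2})$ on $(-1,1)$. Given these, draw independent signs $W_{ij}$ of mean $\mu_j$.

Let $g_j(\mu)=\mathbb E[A_j(W)\mid\mu_j=\mu]$. This is a polynomial with $g_j(1)-g_j(-1)\ge2/3$ and
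$$(1-\mu^2)g_j'(\mu)=\mathbb E\Bigl[A_j(W)\sum_i(W_{ij}-\mu)\Bigm|\mu_j=\mu\Bigr].$$
Put $V_i=\sum_jA_j(W)(W_{ij}-\mu_j)/\sqrt{1-\mu_j^2}$. Then
$$\sum_i\mathbb EV_i=\frac1\pi\sum_j\int_{-1}^1g_j'(\mu)\,d\mu\ge\frac{2s}{3\pi}.$$

Define $V_i'$ in the same way, except that $A$ is run with row $i$ replaced by a fresh copy. Then $\mathbb EV_i'=0$ and $\mathbb E(V_i')^2=s$. So the positive and negative parts of $V_i'$ have equal means, at most $\sqrt s/2$. Also $\mathbb EV_i^2\le s^2$, by Cauchy–Schwarz.

Condition on the means and all rows, and apply privacy to the tails of the positive and negative parts. Integrate up to a level $R$, average, and bound the remainders using $(v-R)_+\le v^2/(4R)$. This gives
$$\mathbb EV_i\le(e^\epsilon-e^{-\epsilon})\frac{\sqrt s}2+2\delta R+\frac{s^2}{2R}.$$
For $R=s^{3/2}/(2\epsilon)$, the right side is at most $4\epsilon\sqrt s$. Hence $m\ge\sqrt s/(6\pi\epsilon)$. ∎

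*Proof of Theorem 4(a).* Let $m$ be the least even integer above $\alpha n$, so that $m\le\alpha n+2\le n/2$. Given a matrix in $\{\pm1\}^{m\times s}$, append $n-m$ fixed rows whose entries sum to $n/2$ in each column. Call the resulting columns $W_1,\dots,W_s$.

Draw independent uniform vectors $U_j\in\{\pm1\}^n$ with zero sum. Form a dataset with variables $X_j=U_j$ and $Y_j=U_jW_j$, multiplied entrywise, and with $d-2s$ constant variables. For fixed $U$, neighboring matrices give neighboring datasets.

The covariance of $X_j$ and $Y_j$ is the mean of $W_j$. If the original column is constant, this equals $1/2\pm m/n$. In that case the sign of the column decides whether an $\alpha$-valid run keeps the edge $X_jY_j$ at level 0.

For any fixed sign vector $v$, Hoeffding's inequality for sampling without replacement gives
$$\mathbb P\bigl[|\langle U_j,v\rangle|>n/8\bigr]\le2e^{-n/256}.$$
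Apply this to the mean of each $Y_j$, and to the mean product of any two variables with different indices $j$. With probability at least $0.9$, all covariances other than those of the pairs $X_jY_j$ are at most $1/8+1/64<T-\alpha$ in absolute value.

On this event, every valid run has a matching of at most $s$ edges after level 0, and makes no further tests. Run the assumed algorithm, and set $A_j=1$ exactly when it outputs the edge $X_jY_j$. Since $0.9\cdot\frac34\ge\frac23$, Lemma 4 applies. ∎

*Proof of Theorem 4(b).* Choose a hub vertex. Each of $m=\lfloor2\alpha/\Delta\rfloor+1$ records holds one sign for each of the $\binom{d-1}2$ pairs that avoid the hub. The order-0 score of such a pair is $T$ plus $\Delta/2$ times the sum of its signs. Order-0 scores involving the hub equal $T+2\alpha$. All other scores equal $T-2\alpha$.

Every valid run keeps the hub edges at level 0. Every edge then has a candidate at level 1 and is deleted. If all the signs of a pair agree, its score is more than $\alpha$ from $T$, so $G_1$ reveals the common sign. Apply Lemma 4 with $\binom{d-1}2$ columns. ∎

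*Proof of Theorem 4(c).* The majority of $m$ bits has a circuit of $O(m)$ NOR gates. Take $m=\Theta(d)$ odd. Use a hub $c$, two vertices $a,b$, and one vertex for each input and each gate.

For an input $v$, let $\mathrm{dep}(cv|\emptyset)=T\pm\Delta/2$, according to a bit in the first record. All other scores are constants. We place them so far from $T$ that, with probability at least $0.99$, the noise changes none of their answers. These answers are "independent" exactly for the following tests:

- at level 0, all pairs that avoid $c$;
- at level 1, the tests $(cg\,|\,\{v\})$ where $v$ feeds the gate $g$;
- at level 2, the tests $(cv\,|\,\{a,b\})$ where $v$ is not the output gate.

Process the hub edges in topological order. At level 1, the edge of a gate survives exactly when none of the edges of its inputs is present. This level therefore evaluates the circuit. After level 2, only $ca$, $cb$ and possibly the output edge remain.

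The input edges survive level 0 independently, each with probability $\frac12\pm\frac12(1-e^{-\epsilon_0/2})$. For $\epsilon_0\ge C/\sqrt d$, Hoeffding's inequality shows that their majority equals the private bit with probability at least $0.99$. The published graph thus reveals that bit with probability at least $0.98$. Since $0.98>0.02e+0.1$, publishing it is not $(1,0.1)$-DP. ∎
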